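# Tight Bounds for Dual Solutions with Few Prices in the Partial Latin Square Extension Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes, Regis, and Shmoys derived an $e/(e-1)$-approximation algorithm for partial latin square extension from a packing LP, and suggested that a primal-dual approach might do better. We give a limit on this approach when the dual solution uses at most $q+1$ distinct cell prices. For the objective that counts newly colored cells, the worst-case ratio of the best such dual solution to the LP optimum is exactly $1+1/(2q)$. In particular, integral dual solutions cannot certify a guarantee below $3/2$. The construction also raises the lower bound for Tuza's triangle covering problem in tripartite graphs from $5/4$ to $3/2$.

Keywords: Latin square, primal-dual method, integrality gap, triangle cover.

## 1 Problem statement.

In a *partial latin square* (PLS) of order $n$, some cells of an $n\times n$ array carry colors from $[n]=\{1,\dots,n\}$, and no row or column repeats a color. The extension problem (PLSE) is to color as many further cells as possible while keeping this property. We write $OPT(\Pi)$ for the largest number of cells that can be added to a PLS $\Pi$. All ratios in this paper refer to this augmentation objective.

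Kumar, Russell, and Sundaram [13] gave a 2-approximation algorithm for PLSE. Gomes, Regis, and Shmoys [8] improved the ratio to $e/(e-1)\approx1.582$ by rounding a packing LP, and asked for better bounds from that LP, perhaps by a primal-dual method. Hajirasouliha, Jowhari, Kumar, and Sundaram [9] later obtained $3/2+\varepsilon$ and proved APX-hardness. Cygan's local search for 3-dimensional matching [6] gives $4/3+\varepsilon$.

A dual solution of the packing LP puts a price on each empty cell. We determine how much is lost when only $q+1$ different prices may be used, their values being chosen freely for each instance. Relative to the LP optimum, the worst-case loss is a factor of exactly $1+1/(2q)$, and it is approached on squares for which the LP optimum is almost $OPT$. Hence an analysis based on integral duals can improve $e/(e-1)$ to at best $3/2$, and cannot match local search. With half-integral duals, the corresponding limit is $5/4$.

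The integral case is the tripartite case of a problem of Tuza. For a graph $G$, let $\nu(G)$ be the maximum number of edge-disjoint triangles, and let $\tau(G)$ be the minimum number of edges meeting every triangle. For tripartite graphs, Haxell and Kohayakawa [10] proved $\tau\le1.956\,\nu$ and gave an example with $\tau/\nu=5/4$. Szestopalow [16] lowered the upper bound to $1.87$. Aharoni and Zerbib [2] found an example with ratio $4/3$ in the wider setting where only a selected family of triangles counts, and reported knowing none with a larger ratio. Our graphs have ratio tending to $3/2$, with all triangles counted. Covers with values in multiples of $1/q$ have been studied for general graphs in [4].

The closest earlier results concern arbitrary 3-partite hypergraphs. Lovász [14] showed that their covering number is at most $3/2$ times its fractional relaxation, and Aharoni, Holzman, and Krivelevich [1] showed that this is tight. We extend both results to $q+1$ prices. The tight hypergraphs do not arise from latin squares, and our main step is a construction that transfers the covering gap of any 3-partite hypergraph to the triangles of a tripartite graph.

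## 2 Prices and dual solutions.

Given $\Pi$, form a tripartite graph $G(\Pi)$ whose vertices are the rows, columns, and colors. Join a row to a column if their cell is empty, and join a row or column to every color that it lacks. The triangles of $G(\Pi)$ are the legal ways to color one cell, and $OPT(\Pi)=\nu(G(\Pi))$.

Let $\mathcal M_k$ be the set of matchings of empty cells in which color $k$ is legal. The packing LP of [8] chooses a probability distribution on each $\mathcal M_k$, using each cell at most once in expectation, so as to maximize the expected total size. Its dual has a price $h_{ij}\ge0$ for each empty cell and one variable for each color. For given prices, the best dual value is

$$\sum_{(i,j)}h_{ij}+\sum_{k=1}^n\ \max_{M\in\mathcal M_k}\sum_{(i,j)\in M}(1-h_{ij}). \tag{1}$$

By duality for weighted bipartite matching, (1) is the minimum of $\sum f_{ik}+\sum g_{jk}+\sum h_{ij}$ over all $f,g\ge0$ satisfying

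$$f_{ik}+g_{jk}+h_{ij}\ge1\qquad\text{for each triangle }ijk\text{ of }G(\Pi). \tag{2}$$

These are the dual constraints of the assignment LP, so our results apply to both formulations in [8].

We say that an algorithm *certifies the ratio* $\rho$ if, on every input, it colors some number $z$ of new cells and has a feasible dual solution of value at most $\rho z$. For example, one can insert a maximum matching for each color in turn and put price 1 on the cells so filled, and 0 elsewhere. By (1), this certifies the ratio 2 with two prices. Scaling a dual solution preserves the number of prices, so the definition also covers dual fitting.

It is convenient to work more generally. A *triple system* is a set $H\subseteq A\times B\times C$, where $A,B,C$ are finite. A *cover* of $H$ consists of nonnegative functions $f,g,h$ on $A,B,C$ such that $f(a)+g(b)+h(c)\ge1$ for every $(a,b,c)\in H$. Its *cost* is the sum of all its values, and its *prices* are the values of $h$. For an integer $q\ge1$, define

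$$LP(H)=\text{the least cost of a cover},$$
$$D_q(H)=\text{the least cost of a cover with at most }q+1\text{ distinct prices}.$$

In $D_q$, the functions $f$ and $g$ may take any number of values.

A tripartite graph $G$ on rows, columns, and colors defines a triple system. Here $A$, $B$, and $C$ are its row-color, column-color, and row-column edges, and the triples are its triangles. We call the row-column edges *cells*. This defines $LP(G)$ and $D_q(G)$, and we write $LP(\Pi)$ and $D_q(\Pi)$ when $G=G(\Pi)$. By (2), $LP(\Pi)$ is the optimum of the packing LP.

The case $q=1$ of the following bound is Lovász's theorem, and the proof extends his rounding.

**Theorem 1.** For every integer $q\ge1$, every triple system $H$ has a cover with values in $\{0,1/q,\dots,1\}$ and cost at most $(1+\frac1{2q})LP(H)$. In particular, $D_q(H)\le(1+\frac1{2q})LP(H)$.

**Proof.** Choose $\theta_1$ uniformly from $[0,1)$, let $\theta_2$ be the fractional part of $\theta_1+\frac12$, and let $\theta_3=\frac32-\theta_1-\theta_2$. Each of the three variables is uniform on $[0,1]$. Put $\lambda=q+\frac12$, and replace an optimal cover $(f,g,h)$ by

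$$\big(\lfloor\lambda f+\theta_1\rfloor,\ \lfloor\lambda g+\theta_2\rfloor,\ \lfloor\lambda h+\theta_3\rfloor\big).$$

The expected cost is $\lambda\,LP(H)$. On each triple of $H$, the three integers have sum greater than $\lambda+\frac32-3=q-1$, and hence at least $q$. Divide all values by $q$ and truncate them at 1. $\square$

## 3 A triple system that needs many prices.

As in [1], we give the elements weights and take all triples whose weight reaches a threshold. Our argument must, however, allow arbitrary real prices and unrestricted $f$ and $g$.

**Theorem 2.** For all positive integers $q$ and $\ell$, there is a triple system $H$ with $LP(H)\le2q\ell+2$ and $D_q(H)\ge(2q+1)\ell$.

**Proof.** Let $\Lambda=(2q+1)\ell$, and define the elements and their weights $w$ as follows.

- $A=\{a_1,\dots,a_\Lambda\}$, with $w(a_t)=\max(t-\ell,0)$.
- $B$ consists of $\Lambda$ elements of weight 0 and $q$ disjoint groups. Each group has one element of each weight $1,\dots,2\ell-1$.
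- $C=\{c_0,c_1,\dots,c_\Lambda\}$, with $w(c_0)=\Lambda$ and $w(c_t)=\max(2q\ell+1-t,0)$ for $t\ge1$.

Let $H$ consist of the triples of total weight at least $\Lambda$. Then $w/\Lambda$ is a cover. The sum of all weights is

$$2q\ell(2q\ell+1)+q\ell(2\ell-1)+\Lambda=2q\ell\Lambda+q\ell+\Lambda,$$

so $LP(H)\le2q\ell+2$.

Now let $(f,g,h)$ be a cover with at most $q+1$ prices. Partition the indices $t\in[\Lambda]$ according to the value $h(c_t)$. At most $q$ classes have a value different from $h(c_0)$. Reserve a different group of $B$ for each of them. We choose distinct elements $b_1,\dots,b_\Lambda\in B$ such that

$$f(a_t)+g(b_t)+h(c_t)\ge1\qquad\text{for each }t\in[\Lambda]. \tag{3}$$

If $h(c_t)=h(c_0)$, let $b_t$ be an unused element of weight 0. Then $(a_t,b_t,c_0)\in H$, which gives (3).

Otherwise, let $t'$ be the least index in the class of $t$. If $2\ell-1-(t-t')$ is positive, let $b_t$ be the element of that weight in the reserved group. If not, take an unused element of weight 0. In both cases,

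$$w(a_t)+w(b_t)+w(c_{t'})\ge(t-\ell)+(2\ell-1-t+t')+(2q\ell+1-t')=\Lambda.$$

Thus $(a_t,b_t,c_{t'})\in H$, and (3) follows from $h(c_{t'})=h(c_t)$.

Different indices in one class request different weights from their group, so the $b_t$ are distinct. Summing (3) shows that the cost is at least $\Lambda$. $\square$

## 4 Transferring the example to tripartite graphs.

We next simulate an arbitrary triple system $H$ by a tripartite graph. Every edge will have a type in $A$, $B$, or $C$. Since we cannot choose which triangles of a graph count, we must arrange that the types on *every* triangle form a triple of $H$. We must also prevent a cover from gaining by treating edges of the same type differently.

We give the cells random types, leaving some cells out, and create a color for every small labeled subarray that produces only permitted triangles. Lemma 1 shows that a single random color cannot be covered cheaply if prices for all possible types are fixed before its labels are drawn. Lemma 2 shows that any pricing of the large array behaves as though it had been fixed in this way.

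Attaching a vertex to every copy of a pattern is reminiscent of Zykov's triangle-free graphs [17]. The two lemmas use ideas from sampling theorems for dense constraint problems [3] and from dense model theorems [15], respectively.

We need two standard facts. For a real function $\varphi$ on $[N]\times[N]$, let

$$\|\varphi\|_\square=\max_{S,S'\subseteq[N]}\ \frac1{N^2}\Big|\sum_{x\in S,\,z\in S'}\varphi(x,z)\Big|.$$

Then $|\mathbb E_{x,z}\,\alpha(x)\beta(z)\varphi(x,z)|\le\|\varphi\|_\square$ whenever $\alpha$ and $\beta$ take values in $[0,1]$. Given partitions of the two copies of $[N]$, a bar over a function denotes its average over each part, or over each product of two parts.

**(F1)** (Frieze and Kannan [7].) Given $r$ functions $[N]\times[N]\to[0,1]$ and $\delta>0$, there are partitions of the two sides into at most $2^{r/\delta^2}$ parts each such that $\|\varphi-\bar\varphi\|_\square\le\delta$ for each of the functions $\varphi$. Indeed, refining by a violating pair $S,S'$ raises $\sum_\varphi\mathbb E\bar\varphi^2$ by at least $\delta^2$, and this sum never exceeds $r$.

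**(F2)** If the entries of $\varphi$ are independent, have mean zero, and lie in $[-1,1]$, then $\|\varphi\|_\square\le N^{-1/3}$ with probability at least $1-2\cdot4^Ne^{-N^{4/3}/2}$. This follows from Hoeffding's inequality and a union bound.

Fix $H$ and $q$. Add elements that lie in no triple so that $|A|=|B|=|C|=m$. This preserves $LP(H)$ and does not decrease $D_q(H)$. The *mean cost* of $(f,g,h)$ is $\operatorname{avg}f+\operatorname{avg}g+\operatorname{avg}h$. Let $d=D_q(H)/m$, the least mean cost of a cover of $H$ with at most $q+1$ prices. Note that $d\le1$. Fix also a grid $Q=\{0,1/L,\dots,1\}$, where $L$ is a positive integer.

A *labeling* of size $s$ is a tuple

$$\omega=\big((a_i),(b_j),(c_{ij})\big)\in A^s\times B^s\times C^{s\times s}.$$

Call the position $(i,j)$ *active* if $(a_i,b_j,c_{ij})\in H$. For $V\in Q^{s\times s}$, define

$$\Phi(\omega,V)=\min\big\{\operatorname{avg}f+\operatorname{avg}g:\ f,g\in Q^s,\ f_i+g_j+V_{ij}\ge1\text{ for all active }(i,j)\big\}.$$

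We have $0\le\Phi\le1$, and $\Phi$ depends on $V$ only at active positions.

**Lemma 1.** For every $\eta>0$, there is an $s$ with the following property. For every $Q_0\subseteq Q$ with $|Q_0|\le q+1$ and every array of functions $h_{ij}:C\to Q_0$, $i,j\in[s]$, a uniformly random labeling $\omega$ satisfies

$$\mathbb E_\omega\,\Phi\big(\omega,(h_{ij}(c_{ij}))\big)+\operatorname{avg}_{i,j,c}h_{ij}(c)\ \ge\ d-\eta.$$

**Proof.** Let $\delta=\eta/(2m^5|Q|^3)$. Apply (F1) to the functions

$$\chi_{c,v}(i,j)=\mathbf 1[h_{ij}(c)=v],\qquad c\in C,\ v\in Q.$$

Each side has at most $K$ parts, where $K$ is independent of $s$ and of the array. In this proof, $o(1)$ refers to $s\to\infty$ and is uniform over arrays.

By Hoeffding's inequality and (F2), with probability $1-o(1)$ the labeling has both of the following properties.

(i) For every row part $R$ and every $a\in A$, the number of $i\in R$ with $a_i=a$ is within $s^{2/3}$ of $|R|/m$. The same holds for column parts and labels in $B$.

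(ii) For all $c$ and $v$, we have $\|\chi_{c,v}\cdot(\mathbf 1[c_{ij}=c]-1/m)\|_\square\le s^{-1/3}$.

Fix such an $\omega$, and let $f,g$ attain $\Phi(\omega,(h_{ij}(c_{ij})))$. We construct random functions $\tilde f,\tilde g,\tilde h$ on $A,B,C$. Choose $i$ and $j$ independently and uniformly from $[s]$, and set $\tilde h=h_{ij}$. For each $a\in A$, choose $i'$ uniformly among the indices with label $a$ in the part containing $i$, and set $\tilde f(a)=f_{i'}$. If there is no such index, set $\tilde f(a)=0$. Define $\tilde g$ from $j$ in the same way, with independent choices.

For $u,u'\in Q$, put

$$\alpha_{a,u}(i)=\mathbf 1[a_i=a,\ f_i=u],\qquad\beta_{b,u'}(j)=\mathbf 1[b_j=b,\ g_j=u'].$$

If the part $R$ containing $i$ has $n_a$ indices with label $a$, then

$$\big|\Pr[\tilde f(a)=u\mid i]-m\bar\alpha_{a,u}(i)\big|\le\Big|1-\frac{mn_a}{|R|}\Big|\le\frac{ms^{2/3}}{|R|}. \tag{4}$$

This also holds when $n_a=0$. The average of the right side over $i$ is at most $Kms^{-1/3}=o(1)$, and the same estimate applies to $\tilde g$. Since $\sum_{a,u}u\,\mathbb E\bar\alpha_{a,u}=\operatorname{avg}f$, and similarly for $g$, the expected mean cost of $(\tilde f,\tilde g,\tilde h)$ is

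$$\operatorname{avg}f+\operatorname{avg}g+\operatorname{avg}_{i,j,c}h_{ij}(c)+o(1). \tag{5}$$

We now bound the probability that these functions fail to cover $H$. Take $(a,b,c)\in H$ and $u,u',v\in Q$ with $u+u'+v<1$. Abbreviate $\alpha_{a,u},\beta_{b,u'},\chi_{c,v}$ to $\alpha,\beta,\chi$. The feasibility of $f,g$ implies that

$$\alpha(i)\beta(j)\chi(i,j)\mathbf 1[c_{ij}=c]=0\qquad\text{for all }i,j.$$

By (ii), $\mathbb E[\alpha\beta\chi]\le ms^{-1/3}$. Using (4) and then (F1), we obtain

$$\Pr[\tilde f(a)=u,\ \tilde g(b)=u',\ \tilde h(c)=v]=m^2\,\mathbb E[\bar\alpha\bar\beta\chi]+o(1)=m^2\,\mathbb E[\alpha\beta\bar\chi]+o(1)\le m^2\delta+o(1).$$

There are at most $m^3|Q|^3$ such events. Hence $(\tilde f,\tilde g,\tilde h)$ is a cover with probability at least $1-\eta/2-o(1)$. Its prices always lie in $Q_0$, so whenever it is a cover, its mean cost is at least $d$. Since $d\le1$, the quantity (5) is at least $d-\eta/2-o(1)$. Average over $\omega$ and take $s$ large. $\square$

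We now define the graph. Fix $s$, and let $C^*=C\cup\{*\}$, where $*$ marks an absent cell. By (F2), for every large $N$ there is a table $T:[N]\times[N]\to C^*$ such that

$$\Big\|\mathbf 1[T=c]-\frac1{m+1}\Big\|_\square\le N^{-1/3}\qquad\text{for each }c\in C^*. \tag{6}$$

The *pattern* $P^\omega$ of a labeling has $P^\omega_{ij}=c_{ij}$ at active positions and $P^\omega_{ij}=*$ elsewhere. The graph $G_N$ has $N$ rows and $N$ columns, and its edges and colors are as follows.

- Row $x$ and column $z$ are adjacent exactly when $T(x,z)\ne*$. This cell has type $T(x,z)$.
- There is one color for each $(\omega,\mathbf x,\mathbf z)$, where $\omega$ is a labeling, $\mathbf x$ is a sequence of $s$ distinct rows, $\mathbf z$ is a sequence of $s$ distinct columns, and $T(x_i,z_j)=P^\omega_{ij}$ for all $i,j$.
- This color is joined to each $x_i$ by an edge of type $a_i$, and to each $z_j$ by an edge of type $b_j$.

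The triangles through a color correspond exactly to the active positions of its labeling. Thus the types on every triangle form a triple of $H$. For the rest of this section, $o(1)$ refers to $N\to\infty$ with $H$, $Q$, and $s$ fixed.

**Lemma 2.** For large $N$, the graph $G_N$ has at least one color. Moreover, for every $Q_0\subseteq Q$ and every $h:[N]\times[N]\to Q_0$, there is a random array of functions $h_{ij}:C^*\to Q_0$, $i,j\in[s]$, with the following properties. The error terms are uniform in $h$.

(a) For a uniformly random color $(\omega,\mathbf x,\mathbf z)$, the distribution of $\big(\omega,(h(x_i,z_j))\big)$ is within total variation distance $o(1)$ of that of $\big(\omega,(h_{ij}(P^\omega_{ij}))\big)$. In the latter, $\omega$ is uniform and independent of the array.

(b) The average of $h$ over the cells of $G_N$ is $\mathbb E\operatorname{avg}_{i,j,\,c\in C}h_{ij}(c)+o(1)$.

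**Proof.** Apply (F1) with $\delta=(\log N)^{-1/4}$ to the functions

$$\varphi_{c,v}=\mathbf 1[T=c,\ h=v],\qquad c\in C^*,\ v\in Q_0.$$

Each side has at most $K=N^{o(1)}$ parts. The function $\sigma_c=\sum_v\bar\varphi_{c,v}$ is the block average of $\mathbf 1[T=c]$. Applying (6) to each block gives

$$\mathbb E\Big|\sigma_c-\frac1{m+1}\Big|\le K^2N^{-1/3}=o(1).$$

Put $p_{c,v}=\bar\varphi_{c,v}/\sigma_c$, taking $p_{c,v}=1/|Q_0|$ where $\sigma_c=0$. Then $\sum_vp_{c,v}=1$ and $\bar\varphi_{c,v}=p_{c,v}\sigma_c$, so

$$\Big\|\varphi_{c,v}-\frac{p_{c,v}}{m+1}\Big\|_\square=o(1). \tag{7}$$

To generate the array, choose $\mathbf x,\mathbf z$ independently and uniformly from $[N]^s$. Then, independently for each $i,j,c$, set $h_{ij}(c)=v$ with probability $p_{c,v}(x_i,z_j)$.

For each labeling $\omega$ and each $V\in Q_0^{s\times s}$, we claim that

$$\mathbb E_{\mathbf x,\mathbf z}\prod_{i,j}\varphi_{P^\omega_{ij},V_{ij}}(x_i,z_j)=(m+1)^{-s^2}\Pr\big[h_{ij}(P^\omega_{ij})=V_{ij}\text{ for all }i,j\big]+o(1). \tag{8}$$

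To see this, replace the factors $\varphi$ by $p/(m+1)$ one at a time. When replacing factor $(i,j)$, fix all variables other than $x_i$ and $z_j$. The other factors then multiply to a function of $x_i$ times a function of $z_j$, both with values in $[0,1]$. By (7), each of the $s^2$ replacements changes the expectation by $o(1)$.

Up to an error of at most $s^2/N$ from repeated rows or columns, the left side of (8) is $N^{-2s}$ times the number of colors that have labeling $\omega$ and satisfy $(h(x_i,z_j))=V$. The number of pairs $(\omega,V)$ is bounded. Summing (8) over $V$ shows that every labeling belongs to $((m+1)^{-s^2}+o(1))N^{2s}$ colors. In particular, colors exist, and normalizing (8) proves (a).

For (b), the average of $h$ over the cells is, by (7),

$$\frac{\sum_{c\in C}\sum_v v\,\mathbb E\varphi_{c,v}}{\sum_{c\in C}\sum_v\mathbb E\varphi_{c,v}}=\frac1m\sum_{c\in C}\sum_v v\,\mathbb Ep_{c,v}+o(1),$$

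and $\sum_v v\,\mathbb Ep_{c,v}=\mathbb Eh_{ij}(c)$ for every $i,j$. $\square$

**Theorem 3.** For every triple system $H$, integer $q\ge1$, and $\varepsilon>0$, there are a tripartite graph $G$ and a number $W>0$ such that

$$LP(G)\le W\big(LP(H)+\varepsilon\big)\qquad\text{and}\qquad D_q(G)\ge W\big(D_q(H)-\varepsilon\big).$$

**Proof.** Let $\eta=\varepsilon/(5m)$ and $L=\lceil1/\eta\rceil$, and take $s$ from Lemma 1. We first compare mean costs in $G_N$ and $H$.

Give each edge of $G_N$ the value of its type in an optimal cover of $H$. This covers $G_N$. By (6) and Lemma 2(a), the types are asymptotically uniform in each of the three edge classes. The mean cost is therefore $LP(H)/m+o(1)$.

Conversely, take any cover of $G_N$ with at most $q+1$ prices. Truncate its values at 1 and round them up to $Q$. This adds at most $3\eta$ to the mean cost, and the resulting prices $h$ lie in a set $Q_0\subseteq Q$ of size at most $q+1$. Extend $h$ to the absent cells using any value in $Q_0$, and take the array given by Lemma 2.

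At a color $(\omega,\mathbf x,\mathbf z)$, the average value on its row edges plus the average value on its column edges is at least $\Phi(\omega,(h(x_i,z_j)))$. Every color has exactly $s$ edges of each kind, and $P^\omega_{ij}=c_{ij}$ at active positions. By Lemma 2, the rounded cover has mean cost at least

$$\mathbb E\Big[\Phi\big(\omega,(h_{ij}(c_{ij}))\big)+\operatorname{avg}_{i,j,\,c\in C}h_{ij}(c)\Big]-o(1),$$

where $\omega$ is uniform and independent of the array. Conditioning on the array and applying Lemma 1 bounds this below by $d-\eta-o(1)$.

We can thus fix $N$ so that $G_N$ has a cover of mean cost at most $(LP(H)+\varepsilon)/m$, while every cover with at most $q+1$ prices has mean cost at least $d-5\eta=(D_q(H)-\varepsilon)/m$.

It remains to make the three edge classes equal in size. A *blow-up* replaces each vertex by a set of twins, using the same number of twins throughout each of the three vertex classes, and replaces each edge by a complete bipartite graph. A cover lifts to a blow-up with the same mean cost and the same prices. Conversely, restrict a cover of the blow-up to one independently and uniformly chosen twin of each vertex. This gives a cover of the original graph with the same expected mean cost and no new prices. Hence a blow-up preserves both minimum mean costs.

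Suppose that $G_N$ has $e_1$ cells and $e_2$ row-color edges, and therefore $e_2$ column-color edges. Let $G$ be the blow-up with $e_2$ twins of each row and column and $e_1$ twins of each color. Each edge class of $G$ has $e_1e_2^2$ edges, so the theorem holds with $W=e_1e_2^2/m$. $\square$

## 5 The lower bound for PLSE.

We now place the graph in a partial latin square. Embeddings of this kind go back to Colbourn [5]. We include a short one that needs no assumption on degrees.

**Lemma 3.** Let $G$ be a tripartite graph with at most $r$ vertices in each class. There is a PLS $\Pi$ of order $4r$ such that $G(\Pi)$ contains $G$ and has no triangles other than those of $G$.

**Proof.** Index the three classes by $e\in\mathbb Z_3$. Class $e$ will consist of four blocks $X_e^0,\dots,X_e^3$, each a copy of $\mathbb Z_r$. Place $G$ in the blocks $X_e^0$. We view a PLS as a set of triples, each with one element from every class, no two of which share a pair.

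For every $e\in\mathbb Z_3$ and $u,v\in\mathbb Z_r$, take two triples with coordinates $(u,v,u+v)$.

- The first lies in $X_e^0\times X_{e+1}^2\times X_{e+2}^1$ if $u\in X_e^0$ and $v\in X_{e+1}^0$ are adjacent in $G$. Otherwise it lies in $X_e^0\times X_{e+1}^0\times X_{e+2}^1$.
- The second lies in $X_e^2\times X_{e+1}^0\times X_{e+2}^3$.

Say that a pair has *kind* $(\alpha,\beta)$ if it lies in $X_{e'}^\alpha\times X_{e'+1}^\beta$ for some $e'$. In cyclic order, the pairs of a first triple have kinds $(0,2),(2,1),(1,0)$ or $(0,0),(0,1),(1,0)$. Those of a second triple have kinds $(2,0),(0,3),(3,2)$. A used pair therefore determines $e$ and whether its triple is a first or a second one. It also gives two of $u,v,u+v$, so it determines the triple. Thus we have a PLS.

The unused pairs of kind $(0,0)$ are exactly the edges of $G$. All pairs of kinds $(1,0)$, $(2,0)$, and $(0,3)$ are used, so no legal new triple has exactly one element outside the blocks $X_e^0$. Finally, add legal triples with at least two elements outside these blocks, one at a time, until none remains. This uses no pair of kind $(0,0)$. The triples that are still legal are exactly the triangles of $G$. $\square$

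We also use the theorem of Haxell and Rödl [11] that the fractional and integral triangle packing numbers of an $n$-vertex graph differ by $o(n^2)$. Applied to $G(\Pi)$, it gives

$$LP(\Pi)-OPT(\Pi)=o(n^2), \tag{9}$$

uniformly over all PLSs of order $n$.

**Theorem 4.** For every integer $q\ge1$ and every $\varepsilon\in(0,1)$, there are $\gamma>0$ and PLSs $\Pi$ of arbitrarily large order $n$ such that

$$OPT(\Pi)\ge\gamma n^2,\qquad OPT(\Pi)\ge(1-\varepsilon)LP(\Pi),\qquad D_q(\Pi)\ge\Big(1+\frac1{2q}-\varepsilon\Big)LP(\Pi).$$

**Proof.** Apply Theorem 3, with error 1, to the system of Theorem 2. The resulting graph $G$ has $D_q(G)>0$, so it contains a triangle, and

$$\frac{D_q(G)}{LP(G)}\ge\frac{(2q+1)\ell-1}{2q\ell+3}.$$

Fix $\ell$ so that this is at least $1+\frac1{2q}-\varepsilon$. Let $G^{(t)}$ be the blow-up of $G$ with $t$ twins of every vertex. As in the proof of Theorem 3, $LP(G^{(t)})=t^2LP(G)$ and $D_q(G^{(t)})=t^2D_q(G)$.

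Lemma 3 embeds $G^{(t)}$ in a PLS $\Pi$ of order $n=\Theta(t)$. The triangles are unchanged, so $LP(\Pi)=t^2LP(G)=\Theta(n^2)$. Restricting covers to the edges of $G^{(t)}$ gives $D_q(\Pi)\ge t^2D_q(G)$. The two bounds on $OPT(\Pi)$ follow from (9) for large $t$. $\square$

**Corollary 1.** Let $q\ge1$ be an integer.

(a) The supremum of $D_q(\Pi)/LP(\Pi)$ over PLSs with $LP(\Pi)>0$ is $1+\frac1{2q}$.

(b) The least $\rho$ such that $D_q(\Pi)\le\rho\,OPT(\Pi)+o(n^2)$ for all PLSs of order $n$ is $1+\frac1{2q}$.

(c) No algorithm, whatever its running time, certifies a ratio below $1+\frac1{2q}$ using dual solutions with at most $q+1$ distinct prices.

**Proof.** The upper bounds in (a) and (b) follow from Theorem 1 and (9). The lower bounds and (c) follow from Theorem 4, since an algorithm colors at most $OPT(\Pi)\le LP(\Pi)$ new cells. $\square$

Prices above 1 can be lowered to 1, so (c) applies to all dual solutions whose prices are multiples of $1/q$.

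**Corollary 2.** Over tripartite graphs containing a triangle, $\sup\tau(G)/LP(G)=3/2$, and hence $\sup\tau(G)/\nu(G)\ge3/2$. Moreover, $3/2$ is the least $\rho$ such that $\tau(G)\le\rho\,\nu(G)+o(n^2)$ for all tripartite graphs on $n$ vertices.

**Proof.** The indicator of an edge set meeting all triangles is a cover with at most two prices, so $\tau(G)\ge D_1(G)$. Also $\nu(G)\le LP(G)$. The graphs $G^{(t)}$ for $q=1$ therefore give the lower bounds. The upper bounds are Theorem 1 with $q=1$ and the Haxell–Rödl theorem. $\square$

## 6 Unrestricted prices.

When the number of prices is unrestricted, a barrier of $6/5$ can be read off a known example. The square below is due to Goldwasser, who used it to show that Hall's condition does not imply completability (see [12, Figure 1]). Each empty cell is shown with its two legal colors in parentheses.

$$\begin{array}{|c|c|c|c|c|c|}\hline
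1&2&3&4&5&6\\\hline
3&6&1&2&4&5\\\hline
5&4&2&6&3&1\\\hline
2&5&(46)&(13)&(16)&(34)\\\hline
4&1&(56)&(35)&(26)&(23)\\\hline
6&3&(45)&(15)&(12)&(24)\\\hline
\end{array}$$

Each color is legal on a $2\times2$ subarray. Giving both diagonals of each subarray probability $1/2$ shows that $LP=12$.

A completion would use one diagonal for each color. Every such diagonal contains either none or two of the three cells $(12),(13),(23)$, so there is no completion. A PLS with just one empty cell can always be completed, because the unique color used fewer than $n$ times is missing from that cell's row and column. Hence $OPT\le10$, and no ratio below $6/5$ can be certified with this LP.

For $q\ge3$, this is a larger barrier than Corollary 1(c). By (9), however, the gap between $LP$ and $OPT$ vanishes on large squares with $OPT=\Omega(n^2)$, whereas the loss in Theorem 4 occurs on exactly such squares.

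## 7 Future work.

We have not determined the integrality gap of the packing LP, which lies between $6/5$ and $e/(e-1)$. Our bounds also concern dual solutions only, and say nothing about computational hardness. The main question left by Corollary 2 is whether its error term can be removed, that is, whether $\tau(G)\le\frac32\nu(G)$ for every tripartite graph. A polynomial-time construction of such a packing and cover would give a primal-dual algorithm for PLSE that improves on $e/(e-1)$ and is optimal among those with integral duals.
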